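\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}

\begin{document}

\title{The Limits of Hoeffding and Bernstein Type\\ Inequalities for Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henzi and D\"umbgen showed for $a,b\ge1$ that the factor $m=a+b$ in a Bernstein type tail inequality for $\mathrm{Beta}(a,b)$ may be raised to $m+d$ beyond $c(d)$ standard deviations, with $c(d)$ exponential in $d$. We prove that the smallest such threshold is zero for $d\le2$ and lies between $\kappa(d-3)$ and $\kappa d$ for $d\ge4$, where $\kappa\approx3.2318$. If $d$ may depend on $m$, the largest value requiring no threshold is $(1/3+o(1))\sqrt{m\log m}$. For the corresponding Hoeffding type inequality, previously known with $d=1$, we locate the largest admissible $d$ in an explicit interval of length $11/8$, for every $m\ge100$. Asymptotically sharp results are also given for Dirichlet process means of $[0,1]$-valued functions and, if $a,b>1$, for a Gaussian tail inequality.
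\end{abstract}

\paragraph{MSC2020 subject classifications:} Primary 60E15; 62E17, Secondary 33B20.

\section{Introduction}

Tail probabilities of beta distributions enter the analysis of order statistics, random projections and Bayesian procedures. Bounds with a quadratic or simple rational exponent are convenient there, because they can be solved for the deviation. Such bounds have been derived by Marchal and Arbel (2017), Skorski (2023) and Henzi and D\"umbgen (2023). The purpose of this note is to find out how far their constants can be improved.

Let $X\sim\mathrm{Beta}(a,b)$ have density $\beta_{a,b}$, distribution function $B_{a,b}$ and survival function $\bar B_{a,b}$. We write
\[
	m:=a+b,\qquad p:=\Ex(X)=\frac am,\qquad \sigma^2:=\mathrm{Var}(X)=\frac{p(1-p)}{m+1}.
\]
Since $1-X\sim\mathrm{Beta}(b,a)$, it is enough to treat right tails. For $0<\veps<1-p$ put
\[
	W=W(p,\veps):=\frac{\veps^2}{2(p+2\veps/3)(1-p-2\veps/3)}\ \ge\ 2\veps^2 .
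\]
We ask for which $d$ the Bernstein type inequality
\begin{equation}\label{B}
	\bar B_{a,b}(p+\veps)\ \le\ \exp\bigl(-(m+d)W\bigr)
\end{equation}
and the weaker Hoeffding type inequality
\begin{equation}\label{H}
	\bar B_{a,b}(p+\veps)\ \le\ \exp\bigl(-2(m+d)\veps^2\bigr)
\end{equation}
are true. D\"umbgen (1998) proved that $\bar B_{a,b}(x)\le e^{-mK(p,x)}$ for $x\ge p$, where
\[
	K(p,x):=p\log\frac px+(1-p)\log\frac{1-p}{1-x},
\]
and this yields \eqref{B} with $d=0$. Marchal and Arbel (2017) obtained \eqref{H} with $d=1$. For $a,b\ge1$, Henzi and D\"umbgen (2023, Corollary~3.7) established \eqref{B} for any $d>0$, provided that $\veps/\sigma\ge\sqrt{2/\pi}\exp(9d/4)$. They reported numerical evidence that this threshold is too large.

In Section~\ref{sec:threshold} we determine the smallest possible threshold up to a bounded additive error. Section~\ref{sec:exponent} treats the largest $d=d(m)$ for which no threshold is needed, and contains an extension to Dirichlet processes. Section~\ref{sec:Gauss} answers the analogous question, asymptotically, for a Gaussian tail inequality. In each case a new inequality is paired with a matching example. The proofs are collected in Section~\ref{sec:proofs}.

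\section{The threshold in the Bernstein type inequality}
\label{sec:threshold}

Let $c_*(d)$ be the infimum of all $c\ge0$ such that \eqref{B} holds for all $a,b\ge1$ and all $\veps\in(0,1-p)$ with $\veps\ge c\sigma$. Its growth is governed by the function
\begin{equation}\label{r}
	r(\theta):=\frac43\Bigl(\frac1\theta-\frac23\Bigr)\log\frac1{1-\theta}
	=\frac43-\frac{2\theta}9+\frac49\sum_{k\ge3}\frac{k-2}{k(k+1)}\,\theta^k
\end{equation}
of $\theta\in(0,1)$. The series shows that both $r$ and $R(\theta):=(r(\theta)-1)/\theta$ are strictly convex. Direct evaluation gives $R'(0.759)<0<R'(0.76)<0.004$ and $R(0.76)=0.309427\ldots$ Hence $R$ has a unique minimizer $\theta_*\in(0.759,0.76)$, and
\[
	\kappa:=1/R(\theta_*)\approx3.2318 .
\]

\begin{Theorem}\label{thm:threshold}
For $a,b\ge1$ and $0<\veps<1-p$, inequality \eqref{B} holds with
\[
	d=\max\Bigl\{2,\frac{\veps}{\kappa\sigma}\Bigr\}.
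\]
Thus $c_*(d)=0$ for $d\le2$, and $c_*(d)\le\kappa d$ for all $d>0$. Conversely,
\[
	c_*(d)\ \ge\ \kappa(d-3)\qquad\text{for } d\ge4 .
\]
\end{Theorem}

The lower bound comes from $\mathrm{Beta}(1,b)$ with $b$ roughly proportional to $d$ and $\veps=(1-p)\theta_*$. For $d=2$, $4$ and $20$, the earlier thresholds are about $72$, $6465$ and $2.8\cdot10^{19}$, whereas
\[
	c_*(2)=0,\qquad 3.2<c_*(4)<13,\qquad 54<c_*(20)<65 .
\]

\begin{Remark}[The value $d=2$]
The inequality of Skorski (2023) reads
\[
	\bar B_{a,b}(p+\veps)\le\exp\Bigl(-\frac{\veps^2}{2\sigma^2+(4/3)(1-2p)^+\veps/(m+2)}\Bigr).
\]
Henzi and D\"umbgen (2023) observed that \eqref{B} with $d=2$ is strictly stronger. By Theorem~\ref{thm:threshold}, this improvement is available for all $\veps$ if $a,b\ge1$. No larger integer $d$ has this property: for $a=b=1$ and $\veps=0.45$ we have $W=81/128$, so \eqref{B} requires $d\le(128/81)\log20-2<2.74$.
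\end{Remark}

\section{The largest exponents without a threshold}
\label{sec:exponent}

Let $d_{\rm B}(m)$ and $d_{\rm H}(m)$ be the largest numbers $d$ such that \eqref{B} and \eqref{H}, respectively, hold for all $a,b>0$ with $a+b=m$ and all $\veps\in(0,1-p)$. Clearly $d_{\rm B}(m)\le d_{\rm H}(m)$.

The value $d=1$ in \eqref{H} is the best one that exponential moments can deliver, because $\mathrm{Beta}(m/2,m/2)$ has variance $1/(4(m+1))$. Nevertheless, both quantities tend to infinity. For $m\ge4$ let $\lambda_m>1$ be the solution of
\[
	\lambda-\log\lambda=\log(36\pi^2m)-2,
\]
and define
\[
	\delta_m:=\frac{\sqrt m}3\Bigl(\sqrt{\lambda_m}+\frac1{\sqrt{\lambda_m}}\Bigr).
\]
Since $9\delta_m^2/m=\log(36\pi^2m\lambda_m)+1/\lambda_m$ and $\lambda_m>\log m$, we have the closed form bound
\[
	\delta_m>\tfrac13\sqrt{m\log(36\pi^2m\log m)} .
\]

\begin{Theorem}\label{thm:exponent}
For $m\ge4$,
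\[
	d_{\rm B}(m)\ \ge\ \delta_m ,
\]
and for $m\ge100$,
\[
	-\frac18\ \le\ d_{\rm H}(m)-\delta_m-\frac{\lambda_m}{15}\ \le\ \frac54 .
\]
In particular, $d_{\rm B}(m)$ and $d_{\rm H}(m)$ are both equal to $\delta_m+O(\log m)=(1/3+o(1))\sqrt{m\log m}$ as $m\to\infty$.
\end{Theorem}

The upper bound is obtained from the example
\begin{equation}\label{example}
	\veps=\Bigl(\frac{9\lambda_m}{16m}\Bigr)^{1/4},\qquad p=\frac12-\frac{2\veps}3 .
\end{equation}
Here $a,b>m/6$, so the theorem remains true if one admits only $a,b\ge1$.

\paragraph{Numerical example.}
Theorem~\ref{thm:exponent} gives the following bounds, rounded outwards.
\[
\begin{array}{l|cccc}
	m & 10^2 & 10^3 & 10^4 & 10^6\\ \hline
	d_{\rm B}(m)\ge & 11.9 & 41.4 & 141.0 & 1590.5\\
	d_{\rm H}(m)\ge & 12.5 & 42.1 & 141.9 & 1591.7\\
	d_{\rm H}(m)\le & 14.0 & 43.6 & 143.4 & 1593.2
\end{array}
\]

\begin{Remark}[Origin of the gain]
Two known effects are at work. First, the bound $e^{-mK}$ omits a factor of order $\sigma/\veps$. This is the missing factor of Talagrand (1995). For beta distributions it appears in Frankl and Maehara (1990), and it underlies the threshold of Henzi and D\"umbgen (2023). Secondly, Pinsker's inequality has correction terms. With $w=2\veps^2$,
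\begin{equation}\label{Topsoe}
	K(p,p+\veps)\ \ge\ w+\frac{w^2}9+\frac{4w^3}{135}.
\end{equation}
The second term goes back to Kullback (1967), and the third one to Tops{\o}e (2001). The relation between $p$ and $\veps$ in \eqref{example} is the one which shows that $1/9$ is optimal, see Gilardoni (2006). The first effect dominates for small $\veps$ and the second for large $\veps$, and $\delta_m$ is the gain at the point where they balance. For \eqref{B} we need a counterpart of Kullback's term with $W$ in place of $w$, which is Lemma~\ref{lem:K}.
\end{Remark}

\begin{Remark}[Other types of bounds]
Our optimality statements refer to the forms \eqref{B} and \eqref{H}, uniformly in $p$. Henzi and D\"umbgen (2023, Section~3) also give bounds with a shifted center, refined by Perrault (2025), and a Bernstein type bound with factor $m+1+a/b$. These can be smaller than ours for particular $(a,b,\veps)$.
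\end{Remark}

\paragraph{Dirichlet processes.}
The leading term of the gain persists for all distributions below $\mathrm{Beta}(a,b)$ in convex order. These include Dirichlet weighted means, see Osband and Van Roy (2017, Lemma~2).

\begin{Theorem}\label{thm:DP}
Let $m=a+b\ge1$, and suppose that $\Ex\psi(Y)\le\Ex\psi(X)$ for all convex $\psi:\mathbb R\to\mathbb R$. Then for all $\veps>0$,
\[
	P(Y-p\ge\veps)\ \le\ \exp\Bigl(-2\bigl(m+\tfrac13\sqrt{m\log m}\bigr)\veps^2\Bigr).
\]
This applies to $Y=\int f\,\d G$, where $G$ is a Dirichlet process with concentration parameter $m$ and base distribution $G_0$, and $f$ is measurable with values in $[0,1]$ and $\int f\,\d G_0=p\in(0,1)$.
\end{Theorem}

Indicator functions $f$ yield beta distributions, so the constant $1/3$ cannot be increased, by Theorem~\ref{thm:exponent}. For $m\ge6$ the factor in the exponent exceeds $m+1$.

\section{Gaussian tail inequalities}
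\label{sec:Gauss}

Let $a,b>1$ and $n:=a+b-2$, so that $\beta_{a,b}$ has mode $p_o:=(a-1)/n$. Henzi and D\"umbgen (2023, Lemma~4.1) proved the case $d=0$ of
\begin{equation}\label{G}
	\bar B_{a,b}(p_o+\eta)\ \le\ 2\Phi\bigl(-2\sqrt{n+d}\,\eta\bigr),
\end{equation}
where $\eta\ge0$ and $\Phi$ is the standard Gaussian distribution function. Let $d_{\rm G}(n)$ be the largest $d$ such that \eqref{G} holds for all $\eta\ge0$ and all $a,b>1$ with $a+b-2=n$. The Gaussian tail already contains the missing factor, so only the factor $2$ is left to be traded for a larger exponent.

\begin{Theorem}\label{thm:Gauss}
As $n\to\infty$,
\[
	d_{\rm G}(n)/\sqrt n\ \to\ \tfrac23\sqrt{\log2}\approx0.555 .
\]
\end{Theorem}

For $a=b$, a related trade between prefactor and variance occurs in Section~5 of Henzi and D\"umbgen (2023).

\section{Proofs}
\label{sec:proofs}

For $0<\veps<1-p$ we use the abbreviations $x:=p+\veps$, $K:=K(p,x)$ and
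\[
	v:=p(1-p),\qquad \xi:=p+\frac{2\veps}3,\qquad \gamma:=\frac1{4\xi(1-\xi)}\ge1,\qquad z:=\frac\veps\sigma .
\]
Since $\xi\ge p$ and $1-\xi\ge(1-p)/3$,
\begin{equation}\label{W}
	W=2\gamma\veps^2\le\frac{3\veps^2}{2v}.
\end{equation}
Further let $\ell(t):=-\log\bar B_{a,b}(t)-mK(p,t)$ and $\ell:=\ell(x)$. Then \eqref{B} is equivalent to $d\le D$, where
\[
	D:=\frac{-\log\bar B_{a,b}(x)}W-m=m\Bigl(\frac KW-1\Bigr)+\frac\ell W .
\]
We begin with estimates for these two summands.

\begin{Lemma}\label{lem:K}
We have $K\ge W+\gamma W^2/9$. If $\xi=1/2$ and $W\le1/2$, then
\[
	K\le W+\frac{W^2}9+\frac{4W^3}{135}\Bigl(1+\frac{8W}5\Bigr).
\]
\end{Lemma}

\begin{proof}[\bf Proof]
Let $S+2/3\sim\mathrm{Beta}(2,1)$. Then $-2/3<S<1/3$, and the first four moments of $S$ are $0$, $1/18$, $-1/135$ and $1/135$. Put $g:=\veps/(1-\xi)<3$ and $h:=\veps/\xi<3/2$, so that $\xi=g/(g+h)$. From $K=\int_p^x(t-p)\{(1-t)^{-1}+t^{-1}\}\,\d t$ we obtain
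\begin{equation}\label{KW}
	\frac KW=\frac g{g+h}\Ex\frac1{1-gS}+\frac h{g+h}\Ex\frac1{1+hS}.
\end{equation}
Now $(1-t)^{-1}\ge1+t+t^2+t^3+t^4/3$ for $-2\le t<1$, and $4(g^5+h^5)\ge(g+h)(g^2+h^2)^2$ by the power mean inequality. Therefore
\begin{align*}
	18\Bigl(\frac KW-1\Bigr)
	&\ge\frac{g^3+h^3}{g+h}-\frac2{15}\,\frac{g^4-h^4}{g+h}+\frac2{45}\,\frac{g^5+h^5}{g+h}\\
	&\ge\frac{(g+h)^2}4+\Bigl[\frac{3(g-h)^2}4-\frac{2(g-h)(g^2+h^2)}{15}+\frac{(g^2+h^2)^2}{90}\Bigr].
\end{align*}
The bracket is nonnegative because $(2/15)^2<3/90$, and $(g+h)^2/4=2\gamma W$. This proves the first claim. If $\xi=1/2$, then $g=h=2\veps$, and \eqref{KW} becomes
\[
	\frac KW=\Ex\frac1{1-2WS^2}=1+\frac W9+4W^2\Ex\frac{S^4}{1-2WS^2}.
\]
For $W\le1/2$ we have $(1-2WS^2)^{-1}\le(1-8W/9)^{-1}\le1+8W/5$.
\end{proof}

\begin{Lemma}\label{lem:M}
Let $\mu:=\Ex(X-p)^+$ and $M(t):=\Ex(X\,|\,X\ge t)$. For $0<t<1$,
\begin{gather}
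	e^{\ell(t)}=(M(t)-p)/\mu, \label{ell}\\
	m(M(t)-p)(M(t)-t)\le M(t)(1-M(t)). \label{M}
\end{gather}
Moreover,
\begin{equation}\label{mu}
	e^{-1/(12mv)}\le\mu\sqrt{2\pi m/v}\le1 .
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof]
The function $t(1-t)\beta_{a,b}(t)$ is proportional to $e^{-mK(p,t)}$ and has derivative $-m(t-p)\beta_{a,b}(t)$. Hence
\[
	(M(t)-p)\bar B_{a,b}(t)=t(1-t)\beta_{a,b}(t)/m=\mu e^{-mK(p,t)},
\]
which is \eqref{ell}. Partial integration gives the familiar Stein identity
\[
	m\Ex\bigl((X-p)(X-t)\,\big|\,X\ge t\bigr)=\Ex\bigl(X(1-X)\,\big|\,X\ge t\bigr),
\]
and Jensen's inequality, applied on both sides, yields \eqref{M}. Finally, $\mu=p^a(1-p)^b\Gamma(m)/(m\Gamma(a)\Gamma(b))$. By Stirling's formula, $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}e^{-y+\omega(y)}$ with $\omega$ decreasing and $0<\omega(y)<1/(12y)$. Thus $\mu\sqrt{2\pi m/v}=e^{\omega(m)-\omega(a)-\omega(b)}$, and \eqref{mu} follows from $1/a+1/b=1/(mv)$.
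\end{proof}

\begin{Lemma}\label{lem:ell}
For all $a,b>0$,
\begin{align}
	e^{2\ell}&\ge2\pi m\veps^2/v\ge8\pi m\veps^2, \label{l1}\\
	\ell&\ge\min\{z^2,1\}\log2 . \label{l2}
\end{align}
If $a,b\ge1$, then $\ell(p)>0.45$ and
\begin{equation}\label{l3}
	\ell\ge\log(x/p)+\ell(p),
\end{equation}
with equality for $a=1$.
\end{Lemma}

\begin{proof}[\bf Proof]
Inequality \eqref{l1} follows from \eqref{ell}, \eqref{mu} and $M(x)-p\ge\veps$.

For \eqref{l2} we may assume that $y:=e^{-\ell}>1/2$. By \eqref{ell}, $\ell(\cdot)$ is increasing, so $y\le q:=\bar B_{a,b}(p)$. Since $\mu=\mathrm{Cov}(X,1_{[X\ge p]})$ and $\mu\ge y\veps$, the Cauchy--Schwarz inequality gives
\[
	y(1-y)\ge q(1-q)\ge\mu^2/\sigma^2\ge y^2z^2 .
\]
Hence $\ell\ge\log(1+z^2)$, which implies \eqref{l2}.

Now let $a,b\ge1$. Then $B_{a,b}$ is log-concave, so $\log B_{a,b}(p)\ge\Ex\log B_{a,b}(X)=-1$, which is Gr\"unbaum's inequality. Thus $\ell(p)\ge-\log(1-1/e)>0.45$. Next, $M(t)-t=(1-t)/(b+1)$ if $a=1$, and multiplying the density by the increasing function $s\mapsto s^{a-1}$ can only increase $M(t)$. Consequently,
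\[
	\ell'(t)=\frac{\beta_{a,b}(t)}{\bar B_{a,b}(t)}-\frac{m(t-p)}{t(1-t)}
	=\frac{m(M(t)-t)}{t(1-t)}\ge\frac m{(b+1)t}\ge\frac1t,
\]
with equality for $a=1$. Integration over $[p,x]$ gives \eqref{l3}.
\end{proof}

\begin{Lemma}\label{lem:Delta}
With $w:=2\veps^2$, let
\[
	\Delta:=-\log\bar B_{a,b}(x)-mw-\frac{mw^2}9-\frac{\log(4\pi mw)}2 .
\]
Then $\Delta\ge0$. If $p=1/2-2\veps/3$ and $w\le1/2$, then
\[
	\Delta\le\frac{4mw^3}{135}\Bigl(1+\frac{8w}5\Bigr)+0.59\,w+\frac1{mw}.
\]
\end{Lemma}

\begin{proof}[\bf Proof]
The first claim follows from Lemma~\ref{lem:K}, $W\ge w$ and \eqref{l1}. In the second situation, $\xi=1/2$, $W=w$ and $4v=1-8w/9\ge5/9$. By \eqref{M}, $M(x)-x\le1/(4m\veps)=\veps/(2mw)$. Thus \eqref{ell} and \eqref{mu} give
\[
	\ell-\frac{\log(4\pi mw)}2\le-\frac{\log(1-8w/9)}2+\frac1{2mw}+\frac3{5m}
	\le w\log\frac95+\frac1{mw}.
\]
It remains to note that $\log(9/5)<0.59$ and to apply Lemma~\ref{lem:K}.
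\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:threshold}]
Put $u:=\veps/p$, $\theta:=\veps/(1-p)\in(0,1)$ and $\tau:=1/\theta-2/3$. Then
\[
	\frac1p=1+\frac u\theta,\qquad
	\frac1W=2\tau\Bigl(\frac1u+\frac23\Bigr),\qquad
	\frac Kp=\frac u\theta\log\frac1{1-\theta}-\log(1+u).
\]
We write
\[
	D=aA+C\quad\text{with}\quad A:=\frac{K/W-1}p,\quad C:=\frac\ell W .
\]
By Lemma~\ref{lem:K}, $A\ge W/(9p)$. If we insert \eqref{l3} into $A+C=(K/p+\ell)/W-1/p$, the terms $\log(1+u)$ cancel, and
\begin{align}
	A+C&\ge\Bigl(u+\frac32\Bigr)\frac{r(\theta)}\theta-1-\frac u\theta+\frac{\ell(p)}W \nonumber\\
	&=\Bigl(u+\frac32\Bigr)R(\theta)+\frac{3\tau}2+2\tau\ell(p)\Bigl(\frac1u+\frac23\Bigr), \label{AC}
\end{align}
with equality for $a=1$. Since $\ell(p)>0.45$,
\begin{equation}\label{AC2}
	A+C\ge(u+1.5)R(\theta)+(2.1+0.9/u)\,\tau .
\end{equation}

First we show that $D\ge2$. It follows from $a\ge1$ and \eqref{AC2} that
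\[
	D\ge1.5\,R(\theta)+2.1\,\tau+2\sqrt{0.9\,R(\theta)\tau}.
\]
If $\theta\le0.92$, then $R(\theta)\ge1/\kappa>0.3$ and $\tau>0.42$, so $D>2.005$. If $\theta>0.92$, then $R(\theta)>R(0.92)>0.45$ and $\tau>1/3$, so $D>2.1$.

Secondly we show that $D\ge z/\kappa$. Note that
\[
	z^2=(m+1)u\theta=au(u+\theta)+u\theta\le au(u+2).
\]
If $A\ge C$, then \eqref{AC2} yields
\[
	D\ge\frac{a+1}2(A+C)\ge\sqrt a\,\frac{u+1}\kappa\ge\frac z\kappa .
\]
Now let $A<C$. Since $D^2\ge4aAC$, it suffices to verify that
\begin{equation}\label{4AC}
	4AC\ge u(u+2)/\kappa^2 .
\end{equation}
For $u\le1$ this follows from $\kappa^2>10$ and
\[
	4AC\ge\frac{4\ell}{9p}\ge\frac{1+u}5\ge\frac{u(u+2)}{10}.
\]
For $u>1$ we use that $r>1.22$ on $(0,1)$. Indeed, $r$ is convex with $r(0.645)>1.2202$ and $|r'(0.645)|<10^{-4}$. Thus $\theta R(\theta)>0.22$, while $\theta\tau>1/3$, and \eqref{AC2} gives
\[
	2\theta C\ge\theta(A+C)\ge0.22\,u+1.03+\frac{0.3}u\ge0.22\,\frac{(u+1)(u+2)}u .
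\]
On the other hand, $\veps=u\theta/(u+\theta)$, whence
\[
	A\ge\frac{2\veps^2}{9p}=\frac{2u\veps}9\ge\frac{2u^2\theta}{9(u+1)}.
\]
Multiplying these bounds, we get $4AC\ge(0.88/9)\,u(u+2)$. This implies \eqref{4AC}, because $\kappa>3.2$.

Finally we prove the lower bound for $c_*(d)$. Let $a=1$ and $\theta=\theta_*$, so that $u=b\theta_*$ and $z=\theta_*\sqrt{b(b+2)}$. Given $d\ge4$, choose $b$ such that $z=\kappa(d-3)$. Then $b>3$, $u>2$ and $z\ge\theta_*(b+0.8)>u+0.6$. Here $D=A+C$ equals the right-hand side of \eqref{AC}, with $\ell(p)=b\log(1+1/b)<1$ and $\tau<0.66$. Consequently,
\[
	D<\frac{z+0.9}\kappa+0.66\Bigl(\frac32+1+\frac43\Bigr)<\frac z\kappa+3=d .
\]
Thus \eqref{B} fails at $\veps=\kappa(d-3)\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exponent}]
We write $\lambda:=\lambda_m$ and $w_*:=(3/2)\sqrt{\lambda/m}$, and consider
\[
	F(w):=\frac{mw}9+\frac{\max\{1,\log(4\pi mw)/2\}}w,\qquad w>0 .
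\]
This function decreases on $(0,w_1]$, where $w_1:=e^2/(4\pi m)$. For $w>w_1$ and $t:=4mw^2/9$,
\[
	4w^2F'(w)=t+2-2\log(4\pi mw)=(t-\log t)-(\lambda-\log\lambda).
\]
The right-hand side is convex in $t$ and vanishes at $t=\lambda>1$. At $w=w_1$ we have $t<1$, and its value is $t-2<0$. Hence $F$ decreases on $(0,w_*]$ and increases on $[w_*,\infty)$, with minimum
\[
	F(w_*)=\frac\lambda{4w_*}+\frac{\lambda+2}{4w_*}=\delta_m .
\]

\textit{The lower bound for $d_{\rm B}(m)$.} Suppose first that $\ell\le1$. If $z\le1$, then \eqref{W} and \eqref{l2} give $\ell/W\ge(2/3)(m+1)\log2$. If $z>1$, then $\ell\in[\log2,1]$, and \eqref{W} and \eqref{l1} give $\ell/W\ge(4\pi m/3)\ell e^{-2\ell}\ge4\pi m/(3e^2)$. Therefore
\begin{equation}\label{small}
	D\ge\min\{0.46(m+1),\,0.56\,m\}\qquad\text{if }\ell\le1 .
\end{equation}
The ratio $\delta_m/m=2\pi(\lambda+1)e^{-1-\lambda/2}$ is decreasing in $\lambda$, and $\lambda$ is increasing in $m$. From $\lambda_4>7.2$ and $\lambda_6>7.7$ we get $\delta_m<0.52\,m$ for $m\ge4$ and $\delta_m<0.43\,m$ for $m\ge6$. Thus the bound in \eqref{small} exceeds $\delta_m$ for all $m\ge4$.

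Now suppose that $\ell>1$. Then $\gamma\ell>1$, and by \eqref{W} and \eqref{l1},
\[
	\gamma\ell\ge\ell+\log\gamma\ge\log(8\pi m\gamma^2\veps^2)/2=\log(4\pi m\gamma W)/2 .
\]
Hence Lemma~\ref{lem:K} implies that
\[
	D\ge\frac{m\gamma W}9+\frac{\gamma\ell}{\gamma W}\ge F(\gamma W)\ge\delta_m .
\]

\textit{The upper bound for $d_{\rm H}(m)$.} From now on let $m\ge100$. We have $10.8<\lambda_{100}<10.9$, and $\lambda^3/m=36\pi^2\lambda^4e^{-\lambda-2}$ is decreasing in $m$. Thus
\[
	\lambda>10.8,\qquad \lambda w_*<5.4,\qquad w_*<1/2 .
\]
In example \eqref{example}, $2\veps^2=w_*$ and $1/6<p<1/2$. Since $mw_*^2=9\lambda/4$, Lemma~\ref{lem:Delta} shows that
\[
	d_{\rm H}(m)\le F(w_*)+\frac\Delta{w_*}
	\le\delta_m+\frac\lambda{15}+\frac{8\lambda w_*}{75}+0.59+\frac4{9\lambda}
	<\delta_m+\frac\lambda{15}+\frac54 .
\]

\textit{The lower bound for $d_{\rm H}(m)$.} With $w:=2\veps^2$, inequality \eqref{H} is equivalent to $d\le D':=(mK+\ell)/w-m$, and $D'\ge D$. If $\ell\le1$, then \eqref{small} gives $D'\ge0.46\,m>\delta_m+\lambda/15$, because $\lambda<m/9$. If $\ell>1$, then \eqref{Topsoe} and \eqref{l1} give
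\[
	D'\ge F(sw_*)+\lambda s^2/15\qquad\text{with } s:=w/w_* .
\]
For $s\ge1$ this is at least $\delta_m+\lambda/15$. For $1/2\le s\le1$ we have $1-s+\log s\ge-(1-s)^2$, so
\[
	F(sw_*)-\delta_m\ge\frac{\lambda(1-s)^2+2(1-s+\log s)}{4sw_*}\ge\frac{\lambda(1-s)^2}{5w_*},
\]
and consequently
\[
	D'-\delta_m-\frac\lambda{15}\ge\frac{\lambda(1-s)^2}{5w_*}-\frac{2\lambda(1-s)}{15}
	\ge-\frac{\lambda w_*}{45}>-\frac18 .
\]
For $s<1/2$, monotonicity of $F$ yields $D'\ge F(w_*/2)\ge\delta_m+\lambda/(20w_*)>\delta_m+\lambda/10$.

The asymptotic statement follows from $d_{\rm B}(m)\le d_{\rm H}(m)$ and $\lambda_m/\log m\to1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:DP}]
We pass from convex order to tails by means of hinge functions, at the price of a factor $e$, as in Bentkus (2004). Let $x=p+\veps<1$. Since $M$ is continuous with limits $p$ and $1$, there is a $t\in(0,x)$ with $M(t)=x$. By Markov's inequality and \eqref{ell},
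\[
	P(Y\ge x)\le\frac{\Ex(X-t)^+}{x-t}=\bar B_{a,b}(t)=\frac\mu\veps\,e^{-mK(p,t)} .
\]
Convexity of $K(p,\cdot)$ and \eqref{M} imply that
\[
	mK(p,x)-mK(p,t)\le\frac{m\veps(x-t)}{x(1-x)}\le1 .
\]
Thus $P(Y\ge x)\le(\mu/\veps)e^{1-mK}$. Letting $x\uparrow1$ shows that $P(Y\ge1)=0$, which settles the case $\veps\ge1-p$.

Put $y:=4m\veps^2$, $c:=2\pi/e^2$ and $\rho:=\sqrt{\log(m)/m}/3<0.203$. We have to show that $\Lambda:=-\log P(Y\ge x)$ is at least $(1+\rho)y/2$. The preceding bound, Lemma~\ref{lem:K} and \eqref{mu} give
\[
	\Lambda\ge\frac y2+\frac{y^2}{36m}+\frac{\log(cy)}2 .
\]
If $y\ge\sqrt m/c$, the last two terms add up to at least $y^2/(36m)+\log(m)/4\ge\rho y/2$.

If $1.7\le y\le\sqrt m/c$, then $m>2$, and it suffices to check that the concave function $\log(cy)-\rho y$ is nonnegative at both endpoints. At $y=1.7$ it exceeds $0.368-0.346$. At $y=\sqrt m/c$ it equals $\log(m)/2-\sqrt{\log m}/(3c)$, which is positive because $\log2>4/(9c^2)$.

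If $y\le1.7$, we use that $\Ex(Y)=p$ and $\mathrm{Var}(Y)\le1/(4(m+1))$. By Cantelli's inequality and concavity of the logarithm,
\[
	\Lambda\ge\log\bigl(1+(1+1/m)y\bigr)\ge\frac y{1.7}\log(2.7+1.7/m).
\]
For $m\le10$ this exceeds $0.62\,y$. For $m>10$ it exceeds $0.58\,y$, while $\rho<0.16$. In both cases $\Lambda\ge(1+\rho)y/2$.

As to Dirichlet processes, Sethuraman (1994) showed that $G$ may be realized as a discrete measure with independent atoms $Z_i\sim G_0$ and weights $V_i$, where $(V_i)_i$ is independent of $(Z_i)_i$ and its law depends on $m$ only. Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$, independent of all these variables. Replacing $Z_i$ with $(Z_i,U_i)$ yields a Dirichlet process on the product space, so
\[
	X:=\sum_iV_i1_{[U_i\le f(Z_i)]}\sim\mathrm{Beta}(mp,m(1-p)).
\]
The conditional mean of $X$, given $(V_i,Z_i)_i$, equals $\int f\,\d G$. The convex order follows from Jensen's inequality.
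\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Gauss}]
Fix $c>0$ and let $d=c\sqrt n$. Consider a sequence of triples $(a,b,\eta)$ with $n\to\infty$ and $0<\eta<1-p_o$; for other $\eta$, \eqref{G} is trivial. Let $Q$ be the left-hand side of \eqref{G} divided by the right-hand side. Put $\veps:=p_o+\eta-p$, and note that $|\veps-\eta|=|1-2p_o|/m\le1/m$.

Suppose that $\sqrt n\,\eta\to\infty$, so $\veps>0$ eventually. With $w:=2\veps^2$ and $s:=\sqrt m\,w$ we have $2(n+d)\eta^2=mw+cs+O(\veps)$, and $\veps=m^{-1/4}\sqrt{s/2}=o(1+s)$. Since $\Phi(-t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$,
\begin{equation}\label{Q}
	\log Q=cs-s^2/9-\log2-\Delta+o(1+s),
\end{equation}
with $\Delta\ge0$ as in Lemma~\ref{lem:Delta}. The maximum of $cs-s^2/9$ equals $9c^2/4$ and is attained at $s=9c/2$.

If $9c^2/4>\log2$, choose $w=9c/(2\sqrt m)$ and $p=1/2-2\veps/3$. Then $\Delta\to0$ by Lemma~\ref{lem:Delta}, so \eqref{G} fails for all large $n$.

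If $9c^2/4<\log2$, we have to rule out sequences with $Q>1$ throughout. By \eqref{Q}, such a sequence has no subsequence with $\sqrt n\,\eta\to\infty$. We may thus assume that $\sqrt n\,\eta\to t\in[0,\infty)$ and $v\to v_o\in[0,1/4]$. If $v_o>0$, then $a,b\to\infty$, and asymptotic normality of $X$ gives
\[
	Q\to\frac{\Phi(-t/\sqrt{v_o})}{2\Phi(-2t)}\le\frac12 .
\]
If $v_o=0$, we use that the log-concave density $\beta_{a,b}$ has an increasing hazard rate. On $[p_o,1)$ this rate is therefore at least $\beta_{a,b}(p_o)$. Moreover, $\beta_{a,b}(p_o)\ge1/(\sqrt{12}\,\sigma)$, because a density bounded by $h$ has variance at least $1/(12h^2)$. Hence
\[
	-\log\bar B_{a,b}(p_o+\eta)\ge\frac{\sqrt n\,\eta}{\sqrt{12v}},
\]
whereas $-\log\bigl(2\Phi(-2\sqrt{n+d}\,\eta)\bigr)=O(\sqrt n\,\eta)$. In both cases $Q<1$ eventually, a contradiction.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{0.6ex}

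\textsc{Bentkus, V.} (2004). On Hoeffding's inequalities. \textsl{Ann. Probab.} \textbf{32}, 1650--1673.

\textsc{D\"umbgen, L.} (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. \textsl{Ann. Statist.} \textbf{26}, 288--314.

\textsc{Frankl, P.} and \textsc{Maehara, H.} (1990). Some geometric applications of the beta distribution. \textsl{Ann. Inst. Statist. Math.} \textbf{42}, 463--474.

\textsc{Gilardoni, G.\,L.} (2006). On Pinsker's type inequalities and Csisz\'ar's $f$-divergences. Part~I: Second and fourth-order inequalities. arXiv:cs/0603097.

\textsc{Henzi, A.} and \textsc{D\"umbgen, L.} (2023). Various new inequalities for beta distributions. arXiv:2202.06718, Version~9.

\textsc{Kullback, S.} (1967). A lower bound for discrimination information in terms of variation. \textsl{IEEE Trans. Inform. Theory} \textbf{13}, 126--127. Correction in \textbf{16} (1970), 652.

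\textsc{Marchal, O.} and \textsc{Arbel, J.} (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \textsl{Electron. Commun. Probab.} \textbf{22}, 1--14.

\textsc{Osband, I.} and \textsc{Van Roy, B.} (2017). Gaussian-Dirichlet posterior dominance in sequential learning. arXiv:1702.04126.

\textsc{Perrault, P.} (2025). Sharper perturbed-Kullback-Leibler exponential tail bounds for Beta and Dirichlet distributions. arXiv:2508.07991.

\textsc{Sethuraman, J.} (1994). A constructive definition of Dirichlet priors. \textsl{Statist. Sinica} \textbf{4}, 639--650.

\textsc{Skorski, M.} (2023). Bernstein-type bounds for beta distribution. \textsl{Mod. Stoch. Theory Appl.} \textbf{10}, 211--228.

\textsc{Talagrand, M.} (1995). The missing factor in Hoeffding's inequalities. \textsl{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{31}, 689--702.

\textsc{Tops{\o}e, F.} (2001). Bounds for entropy and divergence for distributions over a two-element set. \textsl{J. Inequal. Pure Appl. Math.} \textbf{2}, Article~25.

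\endgroup

\end{document}
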